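# NONPARAMETRIC DRIFT ESTIMATION FROM THE EMPIRICAL MEAN AND COVARIANCE OF I.I.D. DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

A sample of $N$ independent paths of a one-dimensional diffusion on a fixed interval $[0,T]$ is summarized by its empirical mean and its empirical covariance operator. We determine the minimax rate for estimating a drift of Hölder regularity $s\ge1$ on a compact interval from this summary alone. If the diffusion coefficient is constant, the quadratic risk has exact order $(\log N)^{-2s}$. This order is reached adaptively using only the mean and the variance function. If the diffusion coefficient is not constant, the risk has order $N^{-2s/(2s+1)}$, as for the complete sample. We also characterize the models in which the summary is sufficient. The logarithmic lower bound rests on a dimension-free total variation inequality for empirical means and covariances.

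*MSC2020 subject classifications.* 62G05, 62M05, 62B05.
*Key words and phrases.* Covariance operator, diffusion process, functional data, inverse problem, minimax rate, sufficiency.

## 1. Introduction.

Let $X_1,\dots,X_N$ solve

$$dX_i(t)=b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad t\in[0,T],\tag{1.1}$$

for independent standard Brownian motions $W_i$. The point $x_0$ and the function $\sigma$ are known, $T$ is fixed and $N$ grows. The analysis of functional data usually begins with the statistic $S_N=(\widehat m,\widehat C)$, where

$$\widehat m(t)=\frac1N\sum_{i=1}^NX_i(t),\qquad \widehat C(t,u)=\frac1N\sum_{i=1}^NX_i(t)X_i(u)-\widehat m(t)\widehat m(u).$$

Our question is how well $b$ can be estimated by an arbitrary function of $S_N$.

For the complete sample, Comte and Genon-Catalot (2020) constructed least squares projection estimators. Denis, Dion-Blanc and Martinez (2021) obtained minimax rates for a ridge estimator, and Marie and Rosier (2023) studied kernel estimators. Comte and Genon-Catalot motivate their method by the difficulty of turning the empirical mean and covariance into a good drift estimator. We measure this difficulty exactly.

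Moments have been used for related problems. Mohammadi, Santoro and Panaretos (2024) estimate the time-dependent coefficients of linear equations from the mean and covariance. In their models these moments satisfy closed differential equations, which is not the case in (1.1). Cristofol and Roques (2017) identify piecewise analytic coefficients from the first two moments. They need these moments for an open set of starting points, or their derivatives with respect to the starting point. Bal and Chou (2004) reconstruct a coefficient from exit time distributions. We know of no earlier risk bound, upper or lower, for a nonlinear drift and the statistic $S_N$.

The answer is a dichotomy. For constant $\sigma$, the optimal rate is logarithmic. For every other $\sigma$, it is the rate of the complete sample, because a positive proportion of the individual paths can then be read off from $S_N$.

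The second fact shows what makes the first one delicate. Two drifts may have almost the same mean and covariance and still be easy to distinguish from the fluctuations of $\widehat C$. A lower bound must therefore compare the laws of $S_N$. Gaussian approximation in total variation, as in Bubeck and Ganguly (2018), requires a dimension much smaller than the sample size, and here the dimension is infinite. We prove an inequality that does not involve the dimension (Theorem 4.2).

Section 2 states the main result. Sections 3 and 4 treat nonconstant and constant $\sigma$, respectively, and Section 5 concludes. Proofs are gathered in Section 6, and the results they borrow are stated in Section 7.

## 2. Minimax risk for the empirical mean and covariance.

### 2.1. *Assumptions.*

After a translation, we take $x_0=0$. Throughout, we assume:

- (H) The functions $b$ and $\sigma$ are Lipschitz on $\mathbb R$, and $\sigma(x)>0$ for all $x$.

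Then (1.1) has a unique strong solution, with moments of all orders and a transition density. Neither coefficient has to be bounded.

Let $s\ge1$ and let $d$ be the largest integer strictly smaller than $s$. For an interval $I$, set

$$[h]_{s,I}=\sup_{x\ne y\in I}\frac{|h^{(d)}(x)-h^{(d)}(y)|}{|x-y|^{s-d}},\qquad \|h\|_{s,I}=\sum_{k=0}^d\sup_I|h^{(k)}|+[h]_{s,I}.$$

The class $\mathcal B(s,R)$ consists of the $R$-Lipschitz functions $b$ with $|b(0)|\le R$, $\sup|b^{(k)}|\le R$ for $1\le k\le d$, and $[b]_{s,\mathbb R}\le R$. In particular, $\mathcal B(s,R)\subset\mathcal B(1,R)$.

### 2.2. *Rates of convergence.*

Fix a compact interval $A$ of positive length, and let $\|\cdot\|_A$ be the norm of $\mathbb L^2(A,dx)$. Define

$$\mathcal R_N=\inf_{\widehat b=\widehat b(S_N)}\ \sup_{b\in\mathcal B(s,R)}\mathbb E_b\|\widehat b-b\|_A^2,$$

where the infimum runs over all measurable functions of $S_N$. Let $\mathcal R_N^{\rm all}$ be the same infimum over all functions of $X_1,\dots,X_N$.

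**THEOREM 2.1.** *Assume (H), and let $s\ge1$, $R>0$. As $N\to\infty$, $\mathcal R^{\rm all}_N\asymp N^{-2s/(2s+1)}$ and*

$$\mathcal R_N\asymp\begin{cases}N^{-2s/(2s+1)}&\text{if }\sigma\text{ is not constant on }\mathbb R,\\[2pt] (\log N)^{-2s}&\text{if }\sigma\text{ is constant.}\end{cases}$$

The order of $\mathcal R_N^{\rm all}$ is the known one (compare Denis, Dion-Blanc and Martinez (2021)) and is included as a benchmark. In the first case, $\sigma$ may be constant on a large interval containing both $A$ and the starting point.

## 3. Case of nonconstant $\sigma$.

Call the path $X_i$ *visible* if $t\mapsto\sigma(X_i(t))$ is not constant on $[0,T]$.

**PROPOSITION 3.1.** *Assume (H).*

(i) *There is a measurable function of $S_N$, not depending on $b$, which almost surely equals the unordered collection of the visible paths.*

(ii) *Let $N\ge3$. The statistic $S_N$ is sufficient for the family of all Lipschitz drifts if and only if $\sigma$ is constant on no neighborhood of the starting point.*

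The statistic $S_N$ determines the $\mathbb R^N$-valued path $(X_1,\dots,X_N)$ up to an orthogonal transformation. The quadratic variation then identifies the coordinate axes. This is the principle used in signal processing to separate sources with time-varying variances (see Pham and Cardoso (2001)).

For instance, $S_N$ is sufficient when $\sigma(x)$ is proportional to $\sqrt{1+x^2}$, as in Example 1 of Comte and Genon-Catalot (2020). In that model, their projection estimators are themselves functions of $S_N$.

## 4. Case of constant $\sigma$.

A linear change of time, which only modifies $T$ and $R$, reduces this case to $\sigma=1$.

### 4.1. *Definition of the estimator.*

For $j=0,1$, let $F_j(t)=\mathbb E_b[X_1(t)^jb(X_1(t))]$. By Itô's formula,

$$\frac d{dt}\mathbb E_bX_1(t)=F_0(t),\qquad\frac d{dt}\mathbb E_bX_1^2(t)=1+2F_1(t).\tag{4.1}$$

We factor the map $b\mapsto(F_0,F_1)$ into a nonlinear map with a Lipschitz inverse, followed by a linear Gaussian transform. This uses the classical passage from the heat equation to the wave equation (Kannai (1977)), and the Volterra structure of one-dimensional inverse wave problems (see Bube and Burridge (1983)).

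Set $B(y)=\int_0^yb$ and $g_j(y)=y^jb(y)e^{B(y)}$. Let $(p_j,q_j)$ be the continuous solution on $\mathbb R^+\times\mathbb R$ of

$$\begin{aligned}p_j(\tau,x)&=g_j(x+\tau)-\int_0^\tau b(x+r)\,q_j(\tau-r,x+r)\,dr,\\ q_j(\tau,x)&=g_j(x-\tau)+\int_0^\tau b(x-r)\,p_j(\tau-r,x-r)\,dr.\end{aligned}\tag{4.2}$$

Define $U_j^b(\tau)=(p_j+q_j)(\tau,0)/(2\tau^j)$, extended by continuity at $0$.

**LEMMA 4.1.** *Let $\sigma=1$ and $a>0$.*

(i) *There are $C,\kappa>0$ and $t_0\in(0,T/2]$, depending only on $R$ and $T$, such that for $b\in\mathcal B(1,R)$ we have $|U^b_j(\tau)|\le Ce^{\kappa\tau^2}$ and*

$$F_j(t)=\sqrt{\frac2{\pi t}}\int_0^\infty e^{-\tau^2/(2t)}\,\tau^jU_j^b(\tau)\,d\tau,\qquad0<t\le t_0.\tag{4.3}$$

(ii) *The norms $\|U_j^b\|_{s,[0,a]}$ are bounded over $b\in\mathcal B(s,R)$.*

(iii) *For $b,\bar b\in\mathcal B(1,R)$,*

$$\sup_{[-a,a]}|b-\bar b|\le C(a,R)\sum_{j=0,1}\sup_{[0,a]}|U^b_j-U^{\bar b}_j|.$$

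The transform (4.3) is inverted by means of the following weights.

**LEMMA 4.2.** *There are real numbers $\omega_{n,k}$, $0\le k\le n$, with $\sum_k|\omega_{n,k}|\le C3^n$, such that for all $s\ge1$, $n\ge1$ and $G\in\mathbb L^1(\mathbb R^+)$,*

$$\Big|\sum_{k=0}^n\omega_{n,k}\int_0^\infty e^{-ku^2}G(u)\,du-G(1)\Big|\le C_s\,n^{-s}\big(\|G\|_{s,[0,2]}+\|G\|_{\mathbb L^1}\big).$$

Choose $a$ with $A\subset[-a,a]$, and set

$$n=\Big\lceil\frac{\log N}{20}\Big\rceil,\qquad\Delta=\frac T2N^{-1/3},\qquad\lambda_k=k+\max\Big(\kappa a^2+1,\frac{a^2}{2t_0}\Big).$$

With $\widehat m_2(t)=\widehat C(t,t)+\widehat m(t)^2$, define for $t\le T/2$

$$\widehat F_0(t)=\frac{\widehat m(t+\Delta)-\widehat m(t)}\Delta,\qquad\widehat F_1(t)=\frac{\widehat m_2(t+\Delta)-\widehat m_2(t)-\Delta}{2\Delta}.$$

For $a3^{-n}\le\tau\le a$, let

$$\widehat U_j(\tau)=\frac{\sqrt\pi\,e^{\lambda_0}}{2\tau^j}\sum_{k=0}^n\frac{\omega_{n,k}}{\sqrt{\lambda_k}}\,\widehat F_j\Big(\frac{\tau^2}{2\lambda_k}\Big),\tag{4.4}$$

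and let $\widehat U_j(\tau)=\widehat U_j(a3^{-n})$ for smaller $\tau$. Introduce the contrast

$$\Gamma_N(h)=\sum_{j=0,1}\sup_{[0,a]}|U_j^h-\widehat U_j|.$$

Fix a sequence that is dense in $\mathcal B(1,R)$ for locally uniform convergence. The estimator $\widehat b$ is its first term whose contrast is within $1/N$ of the infimum along the sequence.

### 4.2. *Risk bound.*

**THEOREM 4.1.** *Let $\sigma=1$. For every $s\ge1$ and $N\ge2$,*

$$\sup_{b\in\mathcal B(s,R)}\mathbb E_b\Big[\sup_A|\widehat b-b|^2\Big]\le C(s,R,A,T)\,(\log N)^{-2s}.$$

The estimator does not depend on $s$, and it uses only the diagonal of $\widehat C$. The proof also shows that, for constant $\sigma$, the mean and variance functions on an arbitrarily short interval $[0,T]$ determine a Lipschitz drift on the whole line.

### 4.3. *Lower bound.*

The first ingredient is not specific to diffusions. Let $\gamma$ be the law of a centered Gaussian vector, or of a centered continuous Gaussian process on $[0,T]$. Let $\mathcal Q$ be the closed subspace of $\mathbb L^2(\gamma)$ spanned by the functions $1$, $x(t)$ and $x(t)x(u)$, and let $\Pi$ be the orthogonal projection onto $\mathcal Q$.

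**THEOREM 4.2.** *Let $L_0,L_1$ be probability densities with respect to $\gamma$, with values in $[1/K,K]$. Let $\mu_0,\mu_1$ be the laws of $S_N$ for i.i.d. samples from $L_0\gamma$ and $L_1\gamma$. For all $N\ge3$,*

$$\sup_E|\mu_1(E)-\mu_0(E)|\le\frac{\sqrt{KN}}2\,\|\Pi(L_1-L_0)\|_{\mathbb L^2(\gamma)}+2K^{5/2}\,\|L_1-L_0\|_{\mathbb L^2(\gamma)}.$$

Only the discrepancy of the first two moments is multiplied by $\sqrt N$. The remaining information in $S_N$ stays bounded, whatever the sample size and the dimension.

The proof passes from a spectral gap for a small sample to a bound for all $N$, through the Hoeffding decomposition. Johnson (2020), building on Dembo, Kagan and Shepp (2001), used this scheme for the Fisher information of real sums. Here the gap comes from a reflection of three paths. It is transferred to non-Gaussian laws by the perturbation argument of Holley and Stroock (1987).

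The second ingredient is a pair of drifts with almost the same first two moments. We allow some nonconstant $\sigma$ here, for comparison with Section 3.

**PROPOSITION 4.1.** *Assume that $\sigma$ satisfies (H), is even, and equals $1$ near $0$ and outside a compact set. There are $c,C>0$ and smooth even functions $b_n\in\mathcal B(s,R)$, supported in a fixed compact set, such that*

$$\|b_n\|_A\ge cn^{-s},\qquad\sup|b_n|\le Cn^{-s},\qquad\int_0^T\Big(\frac d{dt}\mathbb E_{b_n}X_1(t)\Big)^2dt\le Ce^{-cn}.$$

*The drifts $b_n$ and $-b_n$ give opposite means and exactly the same covariance.*

Exponential instability is often proved by counting arguments (Mandache (2001)). Here symmetry matches the entire covariance, so that only a function of one variable has to be made small. We do this with the Borsuk–Ulam theorem, using the parametrization from Pinkus's (1976) proof of the Hobby–Rice theorem.

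## 5. Concluding remarks.

For additive noise, no procedure based on $S_N$ has a polynomial rate over a Hölder class. This covers moment matching, Gaussian quasi-likelihoods for the whole path, and methods using the mean and the eigenelements of $\widehat C$. It does not cover methods using individual principal component scores, which are not functions of $S_N$.

For the nonconstant $\sigma$ of Proposition 4.1, take $n$ to be a large multiple of $\log N$. The drifts $\pm b_n$ are then at distance of order $(\log N)^{-s}$, while their first two moments agree up to any prescribed power of $1/N$. Yet $S_N$ separates them, by Theorem 2.1. In these models the polynomial rate comes from the sampling fluctuations of $S_N$.

Proposition 3.1 uses exact values of $\widehat C$ at all times, and we do not propose it as a numerical method. The optimal rate for nonconstant $\sigma$ when $\widehat C$ is only known on a grid remains open. For constant $\sigma$, the lower bound applies a fortiori to such data.

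## 6. Proofs.

The symbol $\lesssim$ and the letters $c,C$ refer to constants that may depend on $s,R,A,T,\sigma$, but not on $N$, $n$ or the drift.

We twice use the reflection of three paths

$$\rho(x_1,x_2,x_3)=(2\bar x-x_1,\,2\bar x-x_2,\,2\bar x-x_3),\qquad\bar x=(x_1+x_2+x_3)/3.\tag{6.1}$$

Its matrix is orthogonal, with diagonal entries $-1/3$ and other entries $2/3$. It preserves $S_3$ and $\gamma^{\otimes3}$.

We also need a family of drifts. Choose $0<a_1<a_2$ such that $A$ contains $[a_1,a_2]$ or $[-a_2,-a_1]$, and a nonzero $\psi\in C^\infty_c((0,1))$. For $\xi\in[-1,1]^{2n}$, set

$$b_\xi(y)=c_0n^{-s}\sum_{k=1}^{2n}\xi_k\,\psi\Big(2n\frac{|y|-a_1}{a_2-a_1}-k+1\Big).\tag{6.2}$$

These functions are even. Since $s\ge1$, we can fix $c_0>0$ so that, for all $n$ and $\xi$, they belong to $\mathcal B(s,R)$ and are bounded by $1$.

### 6.1. *Proof of Proposition* 3.1.

(i) Write $X(t)=(X_1(t),\dots,X_N(t))'$ and $\mathbf 1=(1,\dots,1)'$. Knowing $S_N$ amounts to knowing $\mathbf 1'X(t)$ and $X(t)'X(u)$ for all $t,u$.

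The matrix $\mathbf Y$ with columns $X(kT/N)$, $1\le k\le N$, has a Lebesgue density, so it is a.s. invertible. Hence $\mathbf O=(\mathbf Y'\mathbf Y)^{-1/2}\mathbf Y'$ is orthogonal. Denote its columns by $o_i$. Although $\mathbf O$ is not observed, both

$$Z(t)=\mathbf OX(t)\qquad\text{and}\qquad e=\mathbf O\mathbf 1$$

are functions of $S_N$.

Quadratic variations along dyadic partitions converge almost surely. As they are pathwise limits, the dependence of $\mathbf O$ on the whole sample is harmless, and $Z$ has quadratic variation $\int_0^t\mathbf M(u)\,du$, where

$$\mathbf M(t)=\sum_{i=1}^N\sigma^2(X_i(t))\,o_io_i'.$$

Thus $S_N$ determines the commuting matrices $\mathbf M(t)$ and, measurably, their joint spectral projectors. Each joint eigenspace is spanned by the $o_i$ that share a given function $\sigma(X_i(\cdot))$.

We claim that a visible path a.s. shares this function with no other path. Let $h$ be a fixed nonconstant continuous function. Its range is uncountable, and only countably many level sets of $\sigma$ have positive Lebesgue measure. So there is $t>0$ such that $\{\sigma=h(t)\}$ is a null set. Since $X_j(t)$ has a density, $\mathbb P(\sigma(X_j(\cdot))=h)=0$. The claim follows by conditioning on $X_i$.

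Consequently, the joint spectral projectors with a nonconstant eigenvalue function are exactly the $o_io_i'$ with $X_i$ visible. Each of them returns a path, because $e'o_io_i'Z(t)=X_i(t)$.

(ii) As $\sigma(0)>0$, the range of each path a.s. contains a neighborhood of $0$. If $\sigma$ is constant on no such neighborhood, all paths are visible. Then $S_N$ determines the unordered sample, which is sufficient.

Conversely, suppose after a change of time that $\sigma=1$ on $[-\eta,\eta]$. Take smooth compactly supported drifts $b_\pm$ equal to $\pm y^2$ on this interval. Both laws are equivalent to the law under $b=0$. The event $E=\{\sup_t\sum_iX_i^2(t)<\eta^2\}$ has positive probability, and on $E$ the law under $b=0$ is the Wiener measure. On $E$, the likelihood ratio of $b_+$ to $b_-$ is

$$\exp\Big(\frac23\sum_iX_i^3(T)-2N\int_0^T\widehat m(t)\,dt\Big).$$

If $S_N$ were sufficient, $\sum_iX_i^3(T)$ would a.s. be a function of $S_N$ on $E$. The reflection (6.1) of the first three paths preserves $S_N$, $E$ and the Wiener measure. Hence the polynomial $x_1^3+x_2^3+x_3^3$ would be invariant under $\rho$ on a set of positive measure, and so everywhere. This fails at $(1,0,0)$. $\square$

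### 6.2. *Proof of Lemma* 4.1.

For $0=u_0<u_1<\dots<u_k<u_{k+1}=1$, put $c_i=\sum_{l\le i}(-1)^{l-1}(u_l-u_{l-1})\in[-1,1]$. Picard iteration gives the unique continuous solution of (4.2):

$$p_j(\tau,x)=\sum_{k\ge0}\pm\,\tau^k\int_{0<u_1<\dots<u_k<1}g_j(x+\tau c_{k+1})\prod_{i=1}^kb(x+\tau c_i)\,du.$$

The signs depend only on $k$. The same formula holds for $q_j$, with $-c_i$ in place of $c_i$ and its own signs. Therefore

$$U^b_j(\tau)=\frac12\sum_{\epsilon=\pm1}\sum_{k\ge0}\pm\,\tau^k\int(\epsilon c_{k+1})^j\,g_0(\epsilon\tau c_{k+1})\prod_{i=1}^kb(\epsilon\tau c_i)\,du,\tag{6.3}$$

where the domain of integration has volume $1/k!$.

Since $|b(y)|\le R(1+|y|)$, formula (6.3) gives the growth bound in (i). It also shows that $b\mapsto U^b_j$ is continuous for locally uniform convergence.

The norm $\|\cdot\|_{s,[0,a]}$ is submultiplicative up to a constant, and $\|h(c\,\cdot)\|_{s,[0,a]}\le\|h\|_{s,[-a,a]}$ for $|c|\le1$. The $k$th term of (6.3) thus has norm at most $C^{k+1}/k!$. This proves (ii).

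*Proof of (4.3).* First let $b\in C_c^\infty(\mathbb R)$, and drop the index $j$. By the series, $p$ and $q$ are smooth, and each of their derivatives is $O(e^{C\tau})$ uniformly in $x$. They satisfy

$$p_\tau=p_x-bq,\qquad q_\tau=-q_x+bp.$$

Hence $v=e^{-B}(p+q)/2$ and $z=e^{-B}(p-q)/2$ satisfy $v_\tau=z_x+2bz$ and $z_\tau=v_x$. It follows that

$$v_{\tau\tau}=v_{xx}+2bv_x,\qquad v(0,x)=x^jb(x),\qquad v_\tau(0,x)=0.$$

The even extension of $v$ in $\tau$ is $C^2$. So $w(t,x)=\mathbb E\,v(|W_1(t)|,x)$ solves $w_t=\frac12w_{xx}+bw_x$, with bounded derivatives on bounded time intervals. Itô's formula gives $w(t,0)=F_j(t)$, which is (4.3).

A general $b\in\mathcal B(1,R)$ is a locally uniform limit of functions of $C^\infty_c\cap\mathcal B(1,R')$, where $R'$ depends only on $R$. The corresponding diffusions converge in probability, with bounded moments of every order, so the left side of (4.3) converges. Take $\kappa$ valid for $R'$, and $t_0=\min(T/2,1/(4\kappa))$. The right side then converges by dominated convergence.

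*Proof of (iii).* Let $\delta$ denote the difference between a quantity for $b$ and the same quantity for $\bar b$. Set $h=b-\bar b$ and $H(\tau)=\int_{-\tau}^\tau|h|$. Fix $\tau\in(0,a]$; the constants below do not depend on $\tau$.

For $|y|\le\tau$, we have $|\delta g_j(y)|\lesssim\tau^j(|h(y)|+H(\tau))$. Hence

$$\int_{-\tau}^\tau|\delta g_j|\lesssim\tau^jH(\tau).$$

On the triangle $\{t\ge0,\ t+|x|\le\tau\}$, the series gives $|\bar p_j|+|\bar q_j|\lesssim\tau^j$.

Put $p^\circ(t,x)=p_j(t,x)-g_j(x+t)$ and $q^\circ(t,x)=q_j(t,x)-g_j(x-t)$. By (4.2),

$$\begin{aligned}\delta p^\circ(t,x)=-\int_0^t\Big[&h(x+r)\,\bar q_j(t-r,x+r)+b(x+r)\,\delta g_j(x-t+2r)\\&+b(x+r)\,\delta q^\circ(t-r,x+r)\Big]dr,\end{aligned}$$

and there is a similar formula for $\delta q^\circ$. On the triangle, the first two terms contribute $O(\tau^jH(\tau))$. Thus $M(t)=\sup_{|x|\le\tau-t}(|\delta p^\circ|+|\delta q^\circ|)(t,x)$ satisfies

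$$M(t)\lesssim\tau^jH(\tau)+\int_0^tM(r)\,dr.$$

Gronwall's lemma gives $M(\tau)\lesssim\tau^jH(\tau)$. After division by $\tau^j$,

$$\Big|\delta U_j(\tau)-\tfrac12\big(\delta g_0(\tau)+(-1)^j\delta g_0(-\tau)\big)\Big|\lesssim H(\tau),\qquad j=0,1.$$

These two relations control $\delta g_0(\tau)$ and $\delta g_0(-\tau)$ separately. Since $b=g_0e^{-B}$, we also have $|h(\pm\tau)|\lesssim|\delta g_0(\pm\tau)|+H(\tau)$. Therefore

$$H'(\tau)=|h(\tau)|+|h(-\tau)|\lesssim|\delta U_0(\tau)|+|\delta U_1(\tau)|+H(\tau).$$

Gronwall's lemma bounds $H$, and the same inequality then bounds $h$. $\square$

### 6.3. *Proof of Lemma* 4.2.

The map $\vartheta(u)=\arccos(e^{-u^2})$ is a smooth diffeomorphism from $(0,\infty)$ onto $(0,\pi/2)$. Let $\theta_1=\vartheta(1)$. Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Define the weights by

$$\sum_{k=0}^n\omega_{n,k}\cos^k\theta=\vartheta'(1)J_n(\theta),\qquad J_n(\theta)=\frac1\pi\sum_{|l|\le n}\chi(l/n)\cos(l\theta_1)\cos(l\theta).$$

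By the Chebyshev recursion, the absolute coefficients of $\cos(l\theta)$ as a polynomial in $\cos\theta$ sum to at most $3^{|l|}$. This gives the bound on the weights.

The inverse Fourier transform $\check\chi$ is a Schwartz function with integral $1$, and all its moments of positive order vanish. By Poisson summation, uniformly on $(0,\pi/2)$,

$$J_n(\theta)=\sum_{l\in\mathbb Z}\sum_\pm n\check\chi\big(n(\theta\pm\theta_1+2\pi l)\big)=n\check\chi\big(n(\theta-\theta_1)\big)+O(n^{-s}).$$

Define $\widetilde G$ by $\widetilde G(\vartheta(u))=G(u)/\vartheta'(u)$. The quantity to be bounded is $\vartheta'(1)|\int J_n\widetilde G-\widetilde G(\theta_1)|$. We have $\|\widetilde G\|_{\mathbb L^1}=\|G\|_{\mathbb L^1}$, and $\|\widetilde G\|_{s,I}\le C_s\|G\|_{s,[0,2]}$ on $I=\vartheta([1/2,2])$.

Outside $I$, $J_n=O(n^{-s})$. On $I$, expand $\widetilde G$ at $\theta_1$ to order $d$. The remainder contributes $O(n^{-s}\|\widetilde G\|_{s,I})$. By the moment conditions and the decay of $\check\chi$, the Taylor polynomial contributes $\widetilde G(\theta_1)$, up to an error of the same order. $\square$

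### 6.4. *Proof of Theorem* 4.1.

Write $X_i$ and $X_i^2$ as sums of a time integral and a martingale. The Cauchy–Schwarz and Doob inequalities give

$$\mathbb E\sup_t|\widehat m-\mathbb E\widehat m|^2+\mathbb E\sup_t|\widehat m_2-\mathbb E\widehat m_2|^2\lesssim1/N.$$

As $b$ is Lipschitz, $|F_j(t)-F_j(u)|\lesssim|t-u|^{1/2}$. By (4.1), the variable $\varepsilon_N=\sum_j\sup_{t\le T/2}|\widehat F_j-F_j|$ therefore satisfies

$$\mathbb E\varepsilon_N^2\lesssim\Delta+(N\Delta^2)^{-1}\lesssim N^{-1/3}.$$

For $0<\tau\le a$, let $G(u)=e^{\lambda_0(1-u^2)}u^jU_j^b(\tau u)$, so that $G(1)=U_j^b(\tau)$. By Lemma 4.1(i)–(ii) and the choice of $\lambda_0$, we have $\|G\|_{s,[0,2]}+\|G\|_{\mathbb L^1}\lesssim1$. Since $\tau^2/(2\lambda_k)\le t_0$, formula (4.3) reads

$$\int_0^\infty e^{-ku^2}G(u)\,du=\frac{\sqrt\pi\,e^{\lambda_0}}{2\tau^j\sqrt{\lambda_k}}\,F_j\Big(\frac{\tau^2}{2\lambda_k}\Big).$$

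By Lemma 4.2, expression (4.4) with $F_j$ in place of $\widehat F_j$ is within $Cn^{-s}$ of $U^b_j(\tau)$. Letting $n\to\infty$ and using Lemma 4.1(iii) with arbitrary $a$ gives the identifiability stated after the theorem.

For $\tau\ge a3^{-n}$, replacing $F_j$ by $\widehat F_j$ costs at most $C9^n\varepsilon_N$. For smaller $\tau$, the Lipschitz continuity of $U^b_j$ adds $C3^{-n}$. Hence

$$\mathbb E\,\Gamma_N(b)^2\lesssim n^{-2s}+81^nN^{-1/3}\lesssim(\log N)^{-2s},$$

because $(\log81)/20<1/3$. The contrast is continuous, so $\Gamma_N(\widehat b)\le\Gamma_N(b)+1/N$. Lemma 4.1(iii) yields $\sup_A|\widehat b-b|\lesssim2\Gamma_N(b)+1/N$. $\square$

### 6.5. *Proof of Theorem* 4.2.

Let $P=L\gamma$ be a probability with $1/K\le L\le K$. The norms of $\mathbb L^2(P)$ and $\mathbb L^2(\gamma)$ are equivalent, so $\mathcal Q$ is closed in both spaces. We use the following lemma, proved below.

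**LEMMA 6.1.** *Let $X_1,\dots,X_N$ be i.i.d. with law $P$, $N\ge3$. If $\ell$ is orthogonal to $\mathcal Q$ in $\mathbb L^2(P)$, then*

$$\Big\|\mathbb E\Big[\sum_{i=1}^N\ell(X_i)\,\Big|\,S_N\Big]\Big\|_2\le4K^2\|\ell\|_P.$$

Set $D=L_1-L_0$, $L_u=L_0+uD$ and $P_u=L_u\gamma$ for $u\in[0,1]$. In $\mathbb L^2(P_u)$, decompose $D/L_u=q+\ell$ with $q\in\mathcal Q$ and $\ell\perp\mathcal Q$. Both terms are centered. We have

$$\|\ell\|_{P_u}\le\|D/L_u\|_{P_u}\le\sqrt K\|D\|_\gamma,\qquad\|q\|^2_{P_u}=\int qD\,d\gamma\le\sqrt K\|q\|_{P_u}\|\Pi D\|_\gamma.$$

For any measurable set $E$,

$$\frac d{du}P_u^{\otimes N}(S_N\in E)=\mathbb E_u\Big[\big(\mathbf 1_E(S_N)-\tfrac12\big)\sum_i(q+\ell)(X_i)\Big].$$

By independence and Lemma 6.1, the absolute value of this derivative is at most $\frac12(\sqrt N\|q\|_{P_u}+4K^2\|\ell\|_{P_u})$. Integration over $u$ gives the theorem. $\square$

PROOF OF LEMMA 6.1. For $\phi\in\mathbb L^2(P)$, write

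$$\Sigma\phi=\phi(x_1)+\phi(x_2)+\phi(x_3),\qquad\mathcal D\phi=\Sigma\phi-\mathbb E_{P^{\otimes3}}[\Sigma\phi\mid S_3].$$

The operator $\mathcal D$ is bounded. It vanishes on the generators of $\mathcal Q$, hence on $\mathcal Q$.

*Step 1: a spectral gap for three paths.* Let $\phi=\sum_k\phi_k$ be the chaos expansion under $\gamma$. The space $\mathcal Q$ is the sum of the chaoses of order at most $2$. By Theorem 7.2 and the entries of (6.1),

$$\|\Sigma\phi-(\Sigma\phi)\circ\rho\|^2_{\gamma^{\otimes3}}=6\sum_{k\ge1}\Big(1-\big(-\tfrac13\big)^k-2\big(\tfrac23\big)^k\Big)\|\phi_k\|_\gamma^2\ge\frac83\,{\rm dist}_\gamma(\phi,\mathcal Q)^2.$$

Indeed, the bracket is $0$ for $k=1,2$ and at least $4/9$ for $k\ge3$.

Any function $G$ of $S_3$ is invariant under $\rho$. So the left side is at most $4\|\Sigma\phi-G\|^2_{\gamma^{\otimes3}}$. Take $G=\mathbb E_{P^{\otimes3}}[\Sigma\phi\mid S_3]$, and use $P^{\otimes3}\ge K^{-3}\gamma^{\otimes3}$ and $\gamma\ge K^{-1}P$. We get

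$$\|\mathcal D\phi\|_{P^{\otimes3}}^2\ge\frac2{3K^4}\,{\rm dist}_P(\phi,\mathcal Q)^2.\tag{6.4}$$

*Step 2: a kernel with first projection $\ell$.* From now on, norms and orthogonality refer to $P$ and its powers. By (6.4) and the Riesz theorem on $\mathcal Q^\perp$, there is $\phi\in\mathcal Q^\perp$ such that

$$\langle\mathcal D\phi,\mathcal Dh\rangle=3\langle\ell,h\rangle$$

for all $h\in\mathcal Q^\perp$. Both sides vanish for $h\in\mathcal Q$, so the identity holds on $\mathbb L^2(P)$.

The kernel $g=\mathcal D\phi$ is symmetric, and $\mathbb E[g\mid S_3]=0$. Thus

$$\langle g,\mathcal Dh\rangle=\langle g,\Sigma h\rangle=3\,\mathbb E[g\,h(X_1)],$$

which shows that $\mathbb E[g\mid X_1]=\ell(X_1)$. Moreover, $\|g\|^2=3\langle\ell,\phi\rangle\le3\|\ell\|(3K^4/2)^{1/2}\|g\|$ by (6.4). Hence $\|g\|\le4K^2\|\ell\|$.

*Step 3: averaging over triples.* Let $V=\binom N3^{-1}\sum_{i<j<k}g(X_i,X_j,X_k)$. The statistic $S_N$ is a function of $S_3(X_i,X_j,X_k)$ and of the other observations, which are independent of this triple. Therefore $\mathbb E[V\mid S_N]=0$.

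Let $g^{(2)},g^{(3)}$ be the degenerate Hoeffding components of $g$, so that $\|g\|^2=3\|\ell\|^2+3\|g^{(2)}\|^2+\|g^{(3)}\|^2$. Then $V=\frac3N\sum_i\ell(X_i)+V'$, where

$$\mathbb EV'^2=9\binom N2^{-1}\|g^{(2)}\|^2+\binom N3^{-1}\|g^{(3)}\|^2\le\frac{6\|g\|^2}{N(N-1)}.$$

It follows that $\mathbb E[\sum_i\ell(X_i)\mid S_N]=-\frac N3\mathbb E[V'\mid S_N]$. Its squared norm is at most $\frac{2N}{3(N-1)}\|g\|^2\le\|g\|^2$. $\square$

### 6.6. *Proof of Proposition* 4.1.

If $b$ and $\sigma$ are even and $X$ has drift $b$, then $-X$ has drift $-b$. This gives the last assertion. For $b$ of the form (6.2), run the diffusion on $\mathbb R^+$, and set

$$F(t)=\mathbb E_b\,b(X_1(t)),\qquad\Phi_b(\lambda)=\int_0^\infty e^{-\lambda t}F(t)\,dt,\quad{\rm Re}\,\lambda>0.$$

Then $F$ is the derivative of the mean, and $\Phi_{-b}=-\Phi_b$.

*Step 1: choice of $b_n$.* For $w$ in the unit sphere of $\mathbb R^{n+1}$, cut $[0,2n]$ into consecutive intervals of lengths $2nw_0^2,\dots,2nw_n^2$. Let $\varsigma_w$ equal ${\rm sign}(w_i)$ on the $i$th interval, and put $\xi_k(w)=\int_{k-1}^k\varsigma_w$.

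The map $w\mapsto\xi(w)$ is continuous and odd. There are at most $n$ cut points, so at least $n$ coordinates of $\xi(w)$ equal $\pm1$. Thus $\|b_{\xi(w)}\|_A\ge cn^{-s}$ for every $w$.

The map $w\mapsto(\Phi_{b_{\xi(w)}}^{(l)}(1/2))_{0\le l<n}$ is odd, and it is continuous by dominated convergence. By Theorem 7.3, it has a zero. Let $b=b_n$ be the corresponding drift. Then $k\mapsto\Phi_b(k^2/2)$ vanishes to order at least $n$ at $k=1$.

*Step 2: the resolvent.* Choose $0<\alpha<\beta$, independent of $n$, such that $b=0$ and $\sigma=1$ for $|y|\le\alpha$ and for $|y|\ge\beta$. Put $B(y)=\int_0^yb/\sigma^2$. For $k\in\mathbb C$, let $\phi_\pm$ solve

$$(e^{2B}\phi')'=k^2\sigma^{-2}e^{2B}\phi,\qquad\phi_\pm(y)=e^{\mp ky}\ \text{ for }\pm y\ge\beta.$$

These solutions are entire in $k$. Gronwall's lemma, applied to $((1+|k|)\phi,\phi')$, gives $|\phi_\pm|\le Ce^{C|k|}$ on $[-\beta,\beta]$. Their Wronskian is

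$$\mathsf W(k)=e^{2B}(\phi_-'\phi_+-\phi_-\phi_+')=e^{2B(\beta)-k\beta}(\phi'_-+k\phi_-)(\beta).$$

Let ${\rm Re}\,k>0$ and $|k|\ge1$. The function ${\rm Re}(e^{2B}\,\overline{k\phi_-}\,\phi_-')$ is positive at $-\beta$, and its derivative is

$$e^{2B}\,{\rm Re}(k)\,\big(|\phi_-'|^2+|k\phi_-|^2/\sigma^2\big)\ge0.$$

Hence, at $y=\beta$,

$$|\phi'_-+k\phi_-|^2\ge|\phi_-'|^2+|k\phi_-|^2\ge e^{-C|k|},$$

where the last inequality is Gronwall's lemma run backward. So $|\mathsf W(k)|\ge e^{-C|k|}$.

Now let $|\arg k|<\pi/4$ and $\lambda=k^2/2$. The same monotonicity argument shows that $\mathsf W(k)\neq0$. The function

$$u(x)=\frac2{\mathsf W(k)}\int\phi_-(x\wedge y)\,\phi_+(x\vee y)\,\frac{b(y)}{\sigma^2(y)}e^{2B(y)}dy$$

is bounded, has a bounded derivative, and solves $\lambda u-\frac12\sigma^2u''-bu'=b$. By Itô's formula, it is the resolvent of the diffusion applied to $b$. In particular, $|u|\le1/{\rm Re}\,\lambda$ and

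$$\Phi_b(k^2/2)=u(0)=\mathsf P(k)/\mathsf W(k),$$

where $\mathsf P$ is entire and $|\mathsf P(k)|\le Ce^{C|k|}$.

*Step 3: exponential smallness.* By Step 1, $\mathsf P$ has a zero of order at least $n$ at $1$. The Schwarz lemma on the disc $|k-1|\le n$ gives

$$|\mathsf P(k)|\le Ce^{Cn}(|k-1|/n)^n.$$

Take ${\rm Re}\,\lambda=1$ and $k=\sqrt{2\lambda}$. Then $|k|\ge\sqrt2$ and ${\rm Re}\,k\ge|k|/\sqrt2$. For a small fixed $\epsilon>0$,

$$|\Phi_b(\lambda)|\le Ce^{Cn}(2\epsilon)^n\le Ce^{-n}\qquad\text{if }|k|\le\epsilon n.$$

For larger $|k|$, note that $u''=k^2u$ on $[-\alpha,\alpha]$. This gives

$$|\Phi_b(\lambda)|=\frac{|u(\alpha)+u(-\alpha)|}{2|\cosh(k\alpha)|}\le\frac1{\sinh(\alpha|k|/\sqrt2)}.$$

Since $|{\rm Im}\,\lambda|\le|k|^2/2$, Plancherel's formula yields

$$\int_0^\infty e^{-2t}F^2(t)\,dt=\frac1{2\pi}\int|\Phi_b(1+i\omega)|^2d\omega\le Ce^{-cn}.\qquad\square$$

### 6.7. *Proof of Theorem* 2.1.

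We start with two standard bounds.

**LEMMA 6.2.** *Fix $x,y_*\in\mathbb R$, $T'>0$ and a compact set $J$. For the diffusion started at $x$, let $f$ be the average over $t\in[0,T']$ of the densities of $X(t)$. Uniformly in $b\in\mathcal B(1,R)$, $f$ is bounded above and away from $0$ almost everywhere on $J$. Moreover, the probability of hitting $y_*$ before $T'$ is bounded away from $0$.*

PROOF. The occupation formula gives $T'\sigma^2(y)f(y)=\mathbb E_b\mathcal L^y_{T'}$, where $\mathcal L^y$ is the local time. The upper bound follows from Tanaka's formula and the uniform moment bounds.

Let $I$ be a bounded open interval containing $J$, $x$ and $y_*$. Let $\eta$ be the minimum of $T'$ and the exit time of $I$. The Girsanov density $\Lambda$ of $\mathbb P_b$ with respect to the driftless law $\mathbb P_0$ on $\mathcal F_\eta$ satisfies $\mathbb E_0\Lambda^{-1}\le\exp(T'\sup_Ib^2/\sigma^2)$. By the Cauchy–Schwarz inequality,

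$$\mathbb E_b\zeta\ge c\,(\mathbb E_0\sqrt\zeta)^2$$

for every nonnegative $\mathcal F_\eta$-measurable $\zeta$.

Under $\mathbb P_0$, $X$ is a time-changed Brownian motion whose clock has speed at least $\inf_I\sigma^2$ until $\eta$. So $y_*$ is hit before $\eta$ with positive probability, and $\mathbb P_0(\mathcal L_\eta^y>0)>0$ for each $y\in J$. By Fatou's lemma, $y\mapsto\mathbb E_0(\mathcal L^y_\eta)^{1/2}$ is lower semicontinuous, hence bounded away from $0$ on $J$. It remains to take $\zeta=\mathcal L_\eta^y$, and then the indicator of the hitting event. $\square$

*Complete sample.* Take for the space in Theorem 7.1 the piecewise polynomials of degree at most $d$ on $\lceil N^{1/(2s+1)}\rceil$ equal subintervals of $A$, and let $m$ be its dimension. Then $L(m)\lesssim m$. By Lemma 6.2, $\|\Psi_m^{-1}\|_{\rm op}\lesssim1$ and the weighted norm is equivalent to $\|\cdot\|_A$. For large $N$, the risk is therefore

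$$O(m^{-2s}+m/N)=O(N^{-2s/(2s+1)}).$$

This holds for any fixed starting point and horizon.

For the lower bound, use (6.2) with $\xi\in\{-1,1\}^{2n}$. Changing one sign changes the drift by $cn^{-2s-1}$ in squared $\|\cdot\|_A$-norm. By Lemma 6.2, the Kullback divergence between the two samples is

$$\frac{NT}2\int(b_\xi-b_{\xi'})^2\sigma^{-2}f\lesssim Nn^{-2s-1}.$$

Assouad's lemma (Tsybakov (2009), Theorem 2.12) with $n\asymp N^{1/(2s+1)}$ gives $\mathcal R_N\ge\mathcal R_N^{\rm all}\ge cN^{-2s/(2s+1)}$.

*Nonconstant $\sigma$.* Choose $y_*$ with $\sigma(y_*)\ne\sigma(0)$, and let $\tau_i$ be the hitting time of $y_*$ by $X_i$. The paths with $\tau_i\le T/2$ are visible, so Proposition 3.1 recovers them from $S_N$. Their number $\nu$ is binomial, with success probability at least some $p_0>0$ by Lemma 6.2.

Conditionally on the set of their indices, the strong Markov property shows that the paths $(X_i(\tau_i+t))_{t\le T/2}$ are i.i.d. copies of the diffusion started at $y_*$. The projection estimator is symmetric in the paths, so we can apply it to this unordered sample. We use the estimator $0$ when $\nu$ is below a suitable constant. By Jensen's inequality and $\mathbb E(1+\nu)^{-1}\le(Np_0)^{-1}$, the risk is at most

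$$C\,\mathbb E(1+\nu)^{-2s/(2s+1)}\le C(Np_0)^{-2s/(2s+1)}.$$

*Constant $\sigma$.* The upper bound is Theorem 4.1. For the lower bound, let $\sigma=1$, let $\gamma$ be the Wiener measure, and take $b=b_n$ from Proposition 4.1. The law of one path has density

$$L_b(x)=\exp\Big(B(x(T))-\frac12\int_0^T(b'+b^2)(x(t))\,dt\Big).$$

Since $B$, $b$ and $b'$ are bounded uniformly in $n$, we have $1/K\le L_{\pm b}\le K$ for a fixed $K$.

As $b$ is even, $L_{-b}(x)=L_b(-x)$. So $D=L_b-L_{-b}$ is odd, and its chaos components of order $0$ and $2$ vanish. For $h\in\mathbb L^2([0,T])$,

$$\int D(x)\Big(\int_0^Th\,dx\Big)\gamma(dx)=2\int_0^Th(t)F_0(t)\,dt.$$

Hence $\|\Pi D\|_\gamma^2=4\int_0^TF_0^2\lesssim e^{-cn}$. In addition,

$$\|D\|_\gamma^2\le4\|L_b-1\|_\gamma^2\le4\big(e^{T\sup b^2}-1\big)\lesssim n^{-2s}.$$

By Theorem 4.2, the total variation distance $v_N$ between the laws of $S_N$ under $b_n$ and $-b_n$ satisfies

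$$v_N\lesssim\sqrt Ne^{-cn/2}+n^{-s}.$$

It tends to $0$ for $n=\lceil(2/c)\log N\rceil$. Any estimator is at distance at least $\|b_n\|_A$ from one of $b_n$ and $-b_n$. Thus, for every function $\widehat b$ of $S_N$ and all large $N$,

$$\max_\pm\mathbb E_{\pm b_n}\|\widehat b\mp b_n\|_A^2\ge\frac{1-v_N}2\,\|b_n\|_A^2\ge c'(\log N)^{-2s}.\qquad\square$$

## 7. Theoretical tools.

**THEOREM 7.1** (Comte and Genon-Catalot (2020), Propositions 2.1 and 2.2(ii)). *Assume (H), rescale time so that $T=1$, and let $f$ be the time-averaged density of $X_1$. Let $\varphi_0,\dots,\varphi_{m-1}$ be bounded and orthonormal in $\mathbb L^2(A,dx)$, with span $\mathcal S$. Set $L(m)=\sup_A\sum_j\varphi_j^2$ and $\Psi_m=(\int_A\varphi_j\varphi_kf)_{j,k}$. Suppose that $m\le N$ and*

$$L(m)\big(\|\Psi_m^{-1}\|_{\rm op}\vee1\big)\le\frac{1-\log2}{16}\,\frac N{\log N}.$$

*Then the truncated least squares estimator $\widetilde b_m$ on $\mathcal S$ satisfies*

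$$\mathbb E\int_A(\widetilde b_m-b)^2f\le C\Big(\inf_{h\in\mathcal S}\int_A(h-b)^2f+\frac mN\Big),$$

*where $C$ depends only on upper bounds for $|b|$ and $\sigma$ on $A$.*

**THEOREM 7.2** (Mehler's formula; see Janson (1997), Chapter 4). *Let $Y,Y'$ be independent with centered Gaussian law $\gamma$, and let $r\in[-1,1]$. If $\phi\in\mathbb L^2(\gamma)$ has chaos expansion $\sum_k\phi_k$, then*

$$\mathbb E\big[\phi(Y)\,\phi(rY+\sqrt{1-r^2}\,Y')\big]=\sum_{k\ge0}r^k\|\phi_k\|_\gamma^2.$$

**THEOREM 7.3** (Borsuk–Ulam). *A continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero.*
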